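# Sharp complexity of a descent alternating direction method for non-Lipschitz variational inequalities with separable structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu's descent alternating direction method converges for continuous monotone variational inequalities with three separable operators. We determine its worst-case iteration complexity, for normalized constraints and capped step sizes. For $\nu$-Hölder operators, $0<\nu<1$, it takes $\Theta(\varepsilon^{-2/\nu})$ iterations to bring the scaled residual below $\varepsilon$, even on convex programs with four free variables. On convex programs the cause is the "optimal" length of the correction step. Let this length be truncated at $\bar t\ge1$, and let $\delta$ be the line search tolerance. The complexity is unchanged for $\bar t>2/(1+\delta^2)$, and it drops to $\Theta(\varepsilon^{-1-1/\nu})$ for $\bar t<2/(1+\delta^2)$. Below this threshold, and with a small enough cap, the best constant penalty $\rho\ge1$ gives $\Theta(\varepsilon^{-\max\{2,1/\nu\}})$. Neither change improves the exponent for general monotone operators.

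**Keywords.** variational inequalities; alternating direction method; step length; Hölder continuity; lower bound.

**AMS Subject Classification:** 90C33, 90C25, 90C60

## 1 Introduction

We study the variational inequality with separable structure: find $u^*\in\Omega$ such that
$$(u-u^*)^\top T(u^*)\ge0\quad\forall u\in\Omega,\qquad \Omega=\{u\in\mathcal U: Mu=b\}. \tag{1}$$
Here $u=(x,y,z)$, $T(u)=(f(x),g(y),h(z))$ and $M=(A,B,C)$. The set $\mathcal U=\mathcal X\times\mathcal Y\times\mathcal Z$ is closed and convex, and $f,g,h$ are continuous and monotone. With a multiplier $\lambda\in\mathbb R^m$, one seeks $w^*\in\mathcal W=\mathcal U\times\mathbb R^m$ such that
$$(w-w^*)^\top Q(w^*)\ge0\quad\forall w\in\mathcal W,\qquad Q(u,\lambda)=\big(T(u)-M^\top\lambda,\ Mu-b\big). \tag{2}$$

He and Zhou [6] and Bnouhachem et al. [1] replaced the subproblems of the alternating direction method by projections. Liu [7] gave such a method for (2). It finds a step size $\beta$ by backtracking, computes a predictor, and corrects the iterate with the optimal step length of the projection and contraction methods [5, 10]. Its predictor uses the multiplier $\lambda-(Mu-b)$ instead of $\lambda-\beta(Mu-b)$. This unit penalty is adopted in [7, Remark 2.1] to make the residual monotone in $\beta$. The main result of [7] is that the iterates converge and the residual divided by $\beta$ tends to zero. No rate is given.

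For $\nu$-Hölder operators, Dang and Lan [2] proved that the extragradient method reaches residual $\varepsilon$ in $O(\varepsilon^{-2/\nu})$ iterations. Zhang [11] recently obtained this order, up to a logarithmic factor, for Tseng's splitting method, and also studied accelerated variants. For $\nu=1$, slow rotations show that the extragradient bound is attained [4]. We know of no matching lower bound for these methods in the literature when $\nu<1$.

We prove such a bound for Liu's method, and find how much can be gained by changing its step length and penalty. Truncate the step length at $\bar t$, so that $\bar t=\infty$ is the choice in [7], and put $t^*=2/(1+\delta^2)$. Under the conventions of Section 2, and for $0<\nu<1$, the worst-case number of iterations has the following exact exponents in $1/\varepsilon$.

| Penalty | Truncation | Convex programs | Monotone operators |
|---|---|---|---|
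| $\beta$ | any | $2/\nu$ | $2/\nu$ |
| $1$ | $\bar t>t^*$, including [7] | $2/\nu$ | $2/\nu$ |
| $1$ | $\bar t<t^*$ | $1+1/\nu$ | $2/\nu$ |
| best $\rho\ge1$, small cap | $\bar t<t^*$ | $\max\{2,1/\nu\}$ | $2/\nu$ |

Thus the unit penalty permits a polynomial gain on convex programs, but the optimal step length loses all of it in the worst case.

The general upper bound follows the usual argument of [2, 8]. The main new steps are the improved upper bound (Theorem 3.2) and the example above the threshold (Theorem 4.1). The former uses an envelope of the augmented Lagrangian as a potential. Moreau envelopes were used as potentials in [3]. We add a Pasch–Hausdorff term [9, Chapter 9], which lets one potential handle step sizes of all magnitudes. Our examples combine slow modes, as in [4], with a block that keeps the line search from accepting long steps.

Section 2 fixes the notation and collects one-step estimates. Section 3 states the algorithm and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

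## 2 Preliminaries

Norms are Euclidean, and the constraints are normalized so that $\|M\|\le1$. Let $\omega$ be a concave increasing bijection of $[0,\infty)$. A map $F$ *has modulus* $\omega$ if $\|F(v)-F(v')\|\le\omega(\|v-v'\|)$ on its domain. Put
$$\ell(\eta)=\eta/\omega^{-1}(\eta),\qquad \eta>0.$$
By concavity, $\ell$ is nonincreasing. For $\omega(s)=Hs^\nu$ we have $\ell(\eta)=H^{1/\nu}\eta^{1-1/\nu}$.

Fix $D>0$. An *instance* is a problem (2) in which $f,g,h$ have modulus $\omega$, together with a point $w^0\in\mathcal W$ within distance $D$ of a solution $w^*=(u^*,\lambda^*)$. It is a *convex program* if $T=\nabla\vartheta$ for a differentiable convex function $\vartheta$.

**Lemma 2.1** An $L$-Lipschitz map whose range has diameter at most $\eta$ has modulus $\omega$ if $L\le\ell(\eta)$.

**Proof.** For $s\le\omega^{-1}(\eta)$, concavity gives $Ls\le\omega(s)$. For larger $s$ we have $\eta\le\omega(s)$. □

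The parameters of the method are
$$\delta,\mu\in(0,1),\qquad\gamma\in(0,2),\qquad\kappa\in(0,1-\delta^2),\qquad\bar t\in[1,\infty].$$
The letters $c$ and $K$ denote positive constants that depend only on these five parameters. We write
$$t^*=\frac{2}{1+\delta^2},\qquad\text{and}\qquad\theta=1-\frac{\bar t}{t^*}\in(0,\tfrac12)\quad\text{when }\bar t<t^*.$$

Let $\rho\ge1$. Step sizes are capped by $\beta\le\bar\beta:=\kappa/\rho$. The penalty $p$ is either *constant*, $p=\rho$, or *vanishing*, $p=\beta$. In the second case we set $\rho=1$. In both cases $\beta\le p$ and $p\beta\le\kappa$.

For $w=(u,\lambda)\in\mathcal W$ and a step size $\beta$, define
$$q=Mu-b,\qquad\bar\lambda=\lambda-pq,\qquad\tilde u=P_{\mathcal U}[u-\beta(T(u)-M^\top\bar\lambda)],\qquad\tilde w=(\tilde u,\bar\lambda),$$
$$s=u-\tilde u,\qquad\tilde q=M\tilde u-b,\qquad\xi=\beta(T(\tilde u)-T(u)).$$
The residual, the scaled residual, the direction and the descent quantity are
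$$r=(s,\beta q),\qquad e=\|r\|/\beta,\qquad d=(d_u,d_\lambda)=(s+\xi,\ \beta\tilde q),\qquad\varphi=(w-\tilde w)^\top d.$$
For $p=1$, the quantities $r,d,\varphi$ are (9), (20) and (21) of [7]. The line search test of [7] is
$$\Delta:=\|f(\tilde x)-f(x)\|+\|g(\tilde y)-g(y)\|+\|h(\tilde z)-h(z)\|\le\delta e. \tag{3}$$
It implies $\|\xi\|\le\delta\|r\|$. Finally, put $E=\|s\|^2+p\beta\|q\|^2$, so that $E\ge\|r\|^2$.

**Lemma 2.2** The vector $d-\beta Q(\tilde w)$ lies in the normal cone of $\mathcal W$ at $\tilde w$. If (3) holds, then
$$2\varphi-\|d\|^2\ge(1-\delta^2-\kappa)E. \tag{4}$$
If moreover $0<t\le\bar t<t^*$, then
$$2s^\top d_u-t\|d_u\|^2\ge2\theta\beta^2e^2-\beta^2\|q\|^2. \tag{5}$$

**Proof.** The $\lambda$-part of $d-\beta Q(\tilde w)$ is zero. Its $u$-part is $u-\beta(T(u)-M^\top\bar\lambda)-\tilde u$, which is normal to $\mathcal U$ at $\tilde u$.

Since $q-\tilde q=Ms$,
$$2\varphi-\|d\|^2=\|s\|^2-\|\xi\|^2+p\beta\big(\|q\|^2+\|\tilde q\|^2-\|Ms\|^2\big)-\beta^2\|\tilde q\|^2.$$
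This is at least $E-\delta^2\|r\|^2-\kappa\|s\|^2$, which gives (4).

The left side of (5) is at least
$$(2-\bar t)\|s\|^2+2(1-\bar t)s^\top\xi-\bar t\|\xi\|^2.$$
Monotonicity gives $s^\top\xi\le0$, so the middle term is nonnegative. Now use $\|s\|^2=\beta^2(e^2-\|q\|^2)$ and $\|\xi\|\le\delta\beta e$. □

**Remark 2.1** Under (3) we have $\|d\|\le3\|r\|$. Hence $e\le\varepsilon$ certifies that $\tilde w$ satisfies the optimality inclusion for (2) with error at most $3\varepsilon$. The scaled residual $e$ is the quantity shown to tend to zero in [7, Theorem 3.2].

We use a standard property of projections (see the proof of [7, Lemma 2.3]). For $u\in\mathcal U$ and a fixed vector $v$, the function $\|u-P_{\mathcal U}[u-\beta v]\|$ is nondecreasing in $\beta$, and its quotient by $\beta$ is nonincreasing.

**Lemma 2.3** The test (3) holds for all sufficiently small $\beta$. If $e(w,\beta)>\varepsilon$ and (3) fails at $\beta'=\beta/\mu\le\bar\beta$, then
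$$\beta\ge\frac{\mu\delta}{3\,\ell(\mu\delta\varepsilon/6)}.$$

**Proof.** If $w$ solves (2), both sides of (3) vanish. Otherwise $e$ stays away from zero as $\beta\to0$. This follows from $e\ge\|q\|$ if $q\ne0$, and from the projection property if $q=0$. Since $\Delta\to0$, the first claim holds.

Let $r^\circ$ be the residual computed with step size $\beta'$ and with the penalty belonging to $\beta$. Then $\|r^\circ\|\ge\|r(w,\beta)\|$. The two penalties differ by at most one, so
$$\|r^\circ-r(w,\beta')\|\le\beta'\|q\|\le\|r(w,\beta')\|.$$
Hence $e':=e(w,\beta')>\mu\varepsilon/2$. Failure of (3) gives $3\omega(\beta'e')>\delta e'$, that is, $\beta'>\delta/(3\ell(\delta e'/3))$. The claim follows because $\ell$ is nonincreasing. □

## 3 Algorithm and upper bounds

**Algorithm 3.1**

**Step 0:** Take $\varepsilon>0$ and $w^0\in\mathcal W$. Put $\mathcal G=\{\bar\beta\mu^j:j=0,1,\dots\}$, $\hat\beta_0=\bar\beta$ and $k=0$.

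**Step 1:** Let $\beta_k$ be the largest element of $\mathcal G\cap(0,\hat\beta_k]$ for which (3) holds at $w^k$. Stop if $e_k:=e(w^k,\beta_k)\le\varepsilon$.

**Step 2:** Put $\alpha_k=\varphi_k/\|d^k\|^2$ and $t_k=\min\{\gamma\alpha_k,\bar t\}$.

**Step 3:** Put $w^{k+1}=P_{\mathcal W}[w^k-t_kd^k]$.

**Step 4:** Choose any $\hat\beta_{k+1}\in\mathcal G$ with $\hat\beta_{k+1}\ge\beta_k$. Increase $k$ and return to Step 1.

Let $N$ be the index at which the algorithm stops. All our bounds hold for every choice in Step 4, including restarts from $\bar\beta$.

The iteration of [7] has $p=1$, $\bar t=\infty$ and $\hat\beta_{k+1}\in\{\beta_k,\beta_k/\mu\}$. An upper bound on the step sizes is assumed in the analysis there, and we enforce one explicitly. Our lower bound for that method does not depend on this (Remark 4.1).

**Lemma 3.1** For $k<N$ we have $t_k\ge\gamma/2$, and
$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-cE_k,\qquad\beta_k\ge\frac{c}{\rho+\ell(c\varepsilon)}. \tag{6}$$

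**Proof.** By (4), $\varphi_k>0$ and $\alpha_k\ge1/2$, so $t_k\ge\gamma/2$. Lemma 2.2 and monotonicity of $Q$ give $(\tilde w^k-w^*)^\top d^k\ge0$. The squared distance to $w^*$ therefore decreases by at least
$$t_k(2\varphi_k-t_k\|d^k\|^2)\ge(2-\gamma)t_k\varphi_k\ge cE_k.$$
For the second bound, either $\beta_k=\hat\beta_k$, or (3) fails at $\beta_k/\mu$. Induction and Lemma 2.3 finish the proof. □

**Theorem 3.1** For every instance,
$$N\le K\big(\rho+\ell(c\varepsilon)\big)^2D^2/\varepsilon^2.$$

**Proof.** By (6), $\sum_{k<N}E_k\le KD^2$. Also $E_k\ge\beta_k^2\varepsilon^2$ for $k<N$. □

For convex programs below the threshold, we can bound the sum of the step sizes themselves. The bound does not involve $\omega$.

**Lemma 3.2** Consider a convex program, a constant penalty and $\bar t<t^*$. Suppose that $\rho=1$ or $\kappa\le\theta$. Then
$$\sum_{k<N}\beta_k\le K\Big(\frac D\varepsilon+\frac{D^2}{\rho\varepsilon^2}\Big).$$

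**Proof.** Put $\eta=\theta\varepsilon/8$ and define
$$\mathcal L(v,\lambda)=\vartheta(v)-\lambda^\top(Mv-b)+\frac\rho2\|Mv-b\|^2,\qquad\psi(R)=\eta R+\frac{\theta}{2\rho}R^2,$$
$$\Psi(u,\lambda)=\min_{v\in\mathcal U}\big\{\mathcal L(v,\lambda)+\psi(\|u-v\|)\big\}.$$
The minimum is attained, by strong convexity.

Fix $k<N$ and omit this index. Let $v$ be the minimizer for $w=w^k$, and put
$$R=\|u-v\|,\quad R_+=\|u^{k+1}-v\|,\quad\hat q=Mv-b,\quad\tau=t\beta,\quad J=\sqrt{E/(\rho\beta)}.$$
We will use $t<2$, $e>\varepsilon$ and $\beta\le\rho\beta<1$.

We first estimate $R_+$. For $a\in[0,1]$, the point $v+a(\tilde u-v)$ is within $R+a(\beta e-R)$ of $u$. Comparing it with the minimizer $v$ and letting $a\downarrow0$ gives
$$\nabla_v\mathcal L(v,\lambda)^\top(\tilde u-v)\ge\psi'(R)(R-\beta e).$$
By the normal cone relation in Lemma 2.2 and monotonicity of $T$,
$$\begin{aligned}
d_u^\top(\tilde u-v)&\ge\beta\big(T(\tilde u)-M^\top\lambda+\rho M^\top q\big)^\top(\tilde u-v)\\
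&\ge\beta\psi'(R)(R-\beta e)+\rho\beta(q-\hat q)^\top(\tilde q-\hat q)\\
&\ge\beta\psi'(R)(R-\beta e)+\tfrac12\rho\beta\big(\|\tilde q-\hat q\|^2-\|s\|^2\big).
\end{aligned} \tag{7}$$
Moreover,
$$\beta^2\|q\|^2+\rho\beta\|s\|^2\le\theta\beta^2e^2+\beta^2J^2. \tag{8}$$
Indeed, if $\rho=1$, the left side equals $\beta^2J^2$. If $\kappa\le\theta$, use $\|q\|\le J$ and $\rho\beta\|s\|^2\le\kappa\beta^2e^2$.

Nonexpansiveness of the projection gives
$$R_+^2\le R^2-t\big(2s^\top d_u-t\|d_u\|^2\big)-2t\,d_u^\top(\tilde u-v).$$
Inserting (5), (7) and (8), we obtain
$$R_+^2\le R^2-t\theta\beta^2e^2+t\beta^2J^2-2\tau\Big(\eta+\frac{\theta R}\rho\Big)(R-\beta e)-\tau\rho\|\tilde q-\hat q\|^2.$$
Since $R(R-\beta e)\ge-\beta^2e^2/4$ and $\eta\le\theta e/8$,
$$-\frac{2\tau\theta}{\rho}R(R-\beta e)\le\tfrac12t\theta\beta^2e^2,\qquad2\tau\eta\beta e+\tau^2\eta^2\le\tfrac12t\theta\beta^2e^2.$$
Consequently,
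$$R_+^2+\tau^2\eta^2\le R^2-2\tau\eta R+t\beta^2J^2-\tau\rho\|\tilde q-\hat q\|^2. \tag{9}$$

If $R\ge\tau\eta$, then (9) gives $R_+\le R-\tau\eta+\sqrt t\,\beta J$. If $R<\tau\eta$, it shows that $R_+$ and $\tau\eta$ are both at most $\sqrt t\,\beta J$. In either case $R_+\le R-\tau\eta+2\sqrt t\,\beta J$, and therefore
$$\eta(R_+-R)\le-\tfrac12\tau\eta^2+2\beta J^2. \tag{10}$$
Inequality (9) also gives
$$\frac\theta{2\rho}(R_+^2-R^2)\le\beta J^2-\frac{\theta\tau}2\|\tilde q-\hat q\|^2. \tag{11}$$

Next, $\lambda^{k+1}=\lambda-\tau\tilde q$ and $\|\tilde q\|^2\le2\|q\|^2+2\|s\|^2\le2J^2$. Thus
$$\begin{aligned}
\mathcal L(v,\lambda^{k+1})-\mathcal L(v,\lambda)=\tau\tilde q^\top\hat q
&\le\tau\Big(1+\frac1{2\theta}\Big)\|\tilde q\|^2+\frac{\theta\tau}2\|\tilde q-\hat q\|^2\\
&\le\frac4\theta\beta J^2+\frac{\theta\tau}2\|\tilde q-\hat q\|^2.
\end{aligned} \tag{12}$$
Use $v$ as a competitor in the definition of $\Psi(w^{k+1})$, and add (10)–(12). This yields
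$$\Psi(w^{k+1})\le\Psi(w^k)-\tfrac12t_k\beta_k\eta^2+\Big(3+\frac4\theta\Big)\frac{E_k}{\rho}. \tag{13}$$

It remains to bound the total decrease of $\Psi$. The competitor $u^*$ gives
$$\Psi(w^0)\le\vartheta(u^*)+\eta D+D^2/(2\rho).$$
By convexity and (2), $\vartheta(v)-\lambda^{*\top}(Mv-b)\ge\vartheta(u^*)$ for all $v\in\mathcal U$. Completing the square and using (6), we get
$$\Psi(w^N)\ge\vartheta(u^*)-\|\lambda^N-\lambda^*\|^2/(2\rho)\ge\vartheta(u^*)-D^2/(2\rho).$$
Now sum (13), with $t_k\ge\gamma/2$ and $\sum E_k\le KD^2$. We obtain $\eta^2\sum_{k<N}\beta_k\le K(\eta D+D^2/\rho)$. □

**Theorem 3.2** Under the assumptions of Lemma 3.2,
$$N\le K\big(\rho+\ell(c\varepsilon)\big)\Big(\frac D\varepsilon+\frac{D^2}{\rho\varepsilon^2}\Big).$$

**Proof.** Combine Lemma 3.2 with the lower bound on $\beta_k$ in (6). □

## 4 Lower bounds

In all examples $\mathcal Z=\{0\}$, $h=0$, $A=0$, $C=0$ and $b=0$, and $w^*=0$ is a solution. We identify the planes containing $y$ and $\lambda$ with $\mathbb C$.

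Suppose that, at each of $w^0,\dots,w^k$, a fixed $\beta\in\mathcal G$ passes (3) and all larger elements of $\mathcal G$ fail. Then $\beta_0=\dots=\beta_k=\beta$, whatever is chosen in Step 4. Each example is built to have this property.

We begin with a slow mode on which the size of the constraint violation does not oscillate.

**Lemma 4.1** Let $\mathcal Y=\mathbb C$, $g=0$ and $B=\sigma I$. Fix $\beta$ and its penalty $p$, with $0<(p+\beta)\sigma<2$. Choose $\zeta\in\mathbb C$ with $|\zeta|=1$ and $2\operatorname{Re}\zeta=(p+\beta)\sigma$. Suppose that $v=(y,\lambda)$ satisfies
$$\lambda=(p\sigma-\zeta)y. \tag{14}$$
Then $|\lambda|\le|y|=|\bar\lambda|$. The $v$-part of $d$ is $\beta\sigma\zeta v$, and its contribution to $\varphi$ is $\frac12\beta(p+\beta)\sigma^2\|v\|^2$. A step of length $t$ preserves (14) and multiplies both $|y|^2$ and $\|v\|^2$ by
$$1-t\beta\sigma^2(p+\beta-t\beta). \tag{15}$$

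**Proof.** We have $\bar\lambda=-\zeta y$ and $|\lambda|^2=(1-p\beta\sigma^2)|y|^2$. Hence $d_y=y-\tilde y=\beta\sigma\zeta y$. The identity $\zeta^2-(p+\beta)\sigma\zeta+1=0$ gives $\tilde y=\zeta\lambda$, so $d_\lambda=\beta\sigma\zeta\lambda$.

The vector $(d_y,d_\lambda)=\beta\sigma(-\bar\lambda,\tilde y)$ is orthogonal to $(\tilde y,\bar\lambda)$. Its contribution to $\varphi$ is thus its real inner product with $v$, namely $\beta\sigma\operatorname{Re}\zeta\,\|v\|^2$. Finally, the step multiplies $v$ by $1-t\beta\sigma\zeta$, whose squared modulus is (15). □

In the next example this slow mode raises the step length above $t^*$. The block $x$ then jumps back and forth across a smoothed kink, and the norm of its gradient stays constant.

**Theorem 4.1** Let the penalty be constant and $t^*<\bar t\le\infty$. There are $c,K>0$ such that, whenever $\varepsilon\le cD$ and $\ell(K\varepsilon)\ge K\rho$, some convex program with $\mathcal X=\mathcal Y=\mathbb R^2$ has
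$$N\ge c\,\ell(K\varepsilon)^2D^2/\varepsilon^2.$$

**Proof.** *The first block.* Choose $a_1$ with $1/(1+\delta^2)<a_1<\min\{1,\bar t/2\}$, and write $a=(a_1,a_2)$. For $a_2^2=a_1(1-a_1)$ we would have $\|a\|^2=a_1$ and $\|a-(1,0)\|^2=1-a_1<\delta^2a_1$. Taking $a_2>0$ slightly larger gives
$$\|a\|^2>a_1,\qquad\|a-(1,0)\|<\delta\|a\|. \tag{16}$$
Choose $\chi>0$ so small that
$$t^\circ:=2a_1+4\chi<\min\{2,\bar t\},\qquad2\chi<\|a\|^2-a_1,\qquad2\chi<(1/\mu-1)a_1. \tag{17}$$

Consider the norm
$$V_0(x)=\max\{|x_1|,\ a_1|x_1|+a_2|x_2|\}.$$
For $\chi'\in[\chi,2\chi]$, the second term is strictly larger at $(\pm(a_1+\chi'),a_2)$, and the first is strictly larger at $(\pm\chi',0)$. So $V_0$ is linear near each of these four segments.

Let $V$ be the convolution of $V_0$ with a smooth radial probability density of sufficiently small support. Then $V$ is convex and even in each coordinate. Its gradient is bounded and has some Lipschitz constant $L_0$. For $\chi'\in[\chi,2\chi]$,
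$$\nabla V(\pm(a_1+\chi'),a_2)=(\pm a_1,a_2),\qquad\nabla V(\pm\chi',0)=(\pm1,0). \tag{18}$$
All these choices depend only on $\delta,\mu,\bar t$.

Let $K$ be large, and let $\beta$ be the smallest element of $\mathcal G$ that is at least $L_0/\ell(K\varepsilon)$. It exists because $\ell(K\varepsilon)\ge K\rho$, and
$$\beta<\frac{L_0}{\mu\,\ell(K\varepsilon)}\le\frac{L_0}{\mu K}. \tag{19}$$
Define
$$f(x)=2\varepsilon\,\nabla V\big(x/(2\varepsilon\beta)\big).$$
This is the gradient of a convex function, and $f(0)=0$. It is $(L_0/\beta)$-Lipschitz and its range has diameter at most $K\varepsilon$. By Lemma 2.1 it has modulus $\omega$.

*The second block.* Put
$$P=\frac{\rho+\beta}{2\beta},\qquad S_0=\frac{t^\circ-\gamma a_1}{\gamma P-t^\circ}.$$
By (19), for $K$ large enough we have $\gamma P\ge4$ and
$$0<S_0\le\frac{8\beta}{\gamma\rho},\qquad\delta^2(\|a\|^2+2S_0)<\|a\|^2. \tag{20}$$
Use the block of Lemma 4.1 with $\sigma=4\varepsilon\sqrt{S_0}/D$. Since $\rho\beta<1$, (20) gives $\rho\sigma<1$ when $\varepsilon\le cD$. Thus $\|M\|\le1$ and the lemma applies.

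Start from a point $v^0$ satisfying (14) with $\|v^0\|=D/2$, and from $x^0=2\varepsilon\beta(a_1+2\chi,a_2)$. For small $c$ we have $\|w^0\|\le D$.

*The trajectory.* Define numerical sequences by $\chi_0=2\chi$ and
$$t'_k=\gamma\frac{a_1+PS_k}{1+S_k},\qquad S_{k+1}=S_k\big[1-t'_k\beta\sigma^2(\rho+\beta-t'_k\beta)\big],\qquad\chi_{k+1}=t'_k-2a_1-\chi_k.$$
The bracket is nonnegative, being the squared modulus (15). We have $t'_0=t^\circ<2$, and $t'_k$ is an increasing function of $S_k$. By induction, $S_k$ and $t'_k$ are nonincreasing, and $S_k-S_{k+1}\le4\beta\rho\sigma^2S_0$.

Put $n=\chi/(8\beta\rho\sigma^2)$. For $k\le n$ we have $S_k\ge(1-\chi/2)S_0$, and hence $t'_k\ge(1-\chi/2)t^\circ\ge t^\circ-\chi$. Also
$$2\chi-\chi_{k+1}=(t^\circ-t'_k)-(2\chi-\chi_k).$$
Since $t^\circ-t'_k$ is nondecreasing, induction gives $0\le2\chi-\chi_k\le t^\circ-t'_k$. Thus $\chi_k\in[\chi,2\chi]$ for $k\le n$.

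We claim that, for $k\le n$, the point $v^k$ satisfies (14) and
$$x^k=2\varepsilon\beta\big((-1)^k(a_1+\chi_k),\,a_2\big),\qquad\sigma^2\|v^k\|^2=4\varepsilon^2S_k. \tag{21}$$
This holds for $k=0$. Assume it for some $k\le n$. By (18), $f(x^k)=2\varepsilon((-1)^ka_1,a_2)$. The penalty is constant, so for every trial step size
$$e^2=4\varepsilon^2\|a\|^2+2\sigma^2|y^k|^2\le4\varepsilon^2(\|a\|^2+2S_0).$$
In particular $e\ge2\varepsilon\|a\|>\varepsilon$, and the algorithm does not stop.

At step size $\beta$ we have $\tilde x=2\varepsilon\beta((-1)^k\chi_k,0)$ and $f(\tilde x)=2\varepsilon((-1)^k,0)$. By (16), the test (3) holds strictly.

At any step size of at least $\beta/\mu$, (17) shows that each coordinate of $\tilde x$ has the opposite sign to that of $x^k$. Since $V$ is convex and even in each coordinate, $f(\tilde x)^\top f(x^k)\le0$. Therefore $\Delta\ge2\varepsilon\|a\|>\delta e$ by (20), and (3) fails.

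Hence $\beta_k=\beta$. The $x$-part of $d^k$ is $\beta f(\tilde x)$, and Lemma 4.1 gives
$$\varphi_k=4\varepsilon^2\beta^2(a_1+PS_k),\qquad\|d^k\|^2=4\varepsilon^2\beta^2(1+S_k).$$
So $\gamma\alpha_k=t'_k<\bar t$ and $t_k=t'_k$. Step 3 and Lemma 4.1 now give the claim for $k+1$.

It follows that $N>n$. By (20), $\beta\rho\sigma^2\le128\beta^2\varepsilon^2/(\gamma D^2)$, and (19) gives the stated bound. □

**Remark 4.1** In this example $\|Q(w^k)\|>\varepsilon$ and $\|Q(\tilde w^k)\|>\varepsilon$ for all $k\le n$, so the bound also holds for these measures of accuracy.

Every step size of at least $\beta/\mu$ is rejected, whether or not there is a cap. If $\ell(\eta)\to\infty$ as $\eta\to0$, the construction therefore applies for small $\varepsilon$ to the uncapped iteration of [7], with any fixed initial trial step.

The full-rank assumption of [7] can also be met. Only finitely many tests occur, and all are decided strictly. By continuity, the bound survives when $A$ and $C$ are replaced by sufficiently small matrices of full rank.

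We next show that Theorem 3.2 is sharp, and that it needs both the gradient structure and the constant penalty.

**Theorem 4.2** Suppose that $\varepsilon\le\delta D/12$ and $\ell(12\varepsilon)\ge1$. Put $\Lambda=\rho+\ell(12\varepsilon)$.

(a) For either penalty and every $\bar t$, some instance has $N\ge c\Lambda^2D^2/\varepsilon^2$.

(b) For the vanishing penalty and every $\bar t$, some convex program has $N\ge c\Lambda^2D^2/\varepsilon^2$.

(c) For the constant penalty and $\bar t\le2$, some convex program has
$$N\ge c\Lambda\Big(\frac D\varepsilon+\frac{D^2}{\rho\varepsilon^2}\Big).$$

**Proof.** *The first block.* Fix a nondecreasing function $F:\mathbb R\to[-16,1]$, with a Lipschitz constant $L_0$ depending only on $\mu$, such that
$$F(1)=1,\qquad F(0)=0,\qquad F(1-1/\mu)=-16.$$
Let $\mathcal X=\mathbb R$ and $a=\delta\varepsilon/2$. If $\bar\beta\ge L_0/\ell(12\varepsilon)$, let $\beta$ be the smallest element of $\mathcal G$ that is at least $L_0/\ell(12\varepsilon)$, and put
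$$f(x)=aF\big(x/(a\beta)\big),\qquad x^0=a\beta.$$
Otherwise put $\beta=\bar\beta$, $f=0$ and $x^0=0$. In both cases $\beta\le K/\Lambda$, and $f$ has modulus $\omega$ by Lemma 2.1.

At $x^0$ and step size $\beta$ we have $\tilde x=0$, so $d_x=\beta f(0)=0$. The first block then stays fixed and contributes nothing to $\varphi$ or $\|d\|$.

*The second block.* Put $\sigma=6\varepsilon/D\le\delta/2$ and $y^0=D/2$. We use one of three choices:

1. $\mathcal Y=\{|y|\le D\}$, $g(y)=\mathrm i\sigma y$, $B=0$ and $\lambda^0=0$.
2. The block of Lemma 4.1, with $\lambda^0$ given by (14). This is used only when $\rho\sigma\le1$.
3. $\mathcal Y=\{|y|\le D\}$, $g(y)=\sigma y$, $B=0$ and $\lambda^0=0$.

By Lemma 2.1, $g$ has modulus $\omega$, and $\|w^0\|\le D$. Choices 2 and 3 give convex programs.

Suppose that $x=x^0$ and $D/4\le|y|\le D/2$, and that (14) holds in choice 2. For every trial step size the projection in the predictor is inactive, and $|\bar\lambda|\le2|y|$. Hence
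$$\varepsilon<\sigma|y|\le e\le\sqrt{a^2+5\sigma^2|y|^2}<7\varepsilon.$$
At step size $\beta$ we have $\Delta\le a+\beta\sigma^2|y|<\delta e$. At any larger element of $\mathcal G$ we have $\Delta\ge17a>\delta e$. So the algorithm selects $\beta$ and does not stop.

If each such step multiplies $|y|^2$ by a factor in $[1-\Gamma,1]$, these conditions persist for $k\le3/(4\Gamma)$. Then $N>3/(4\Gamma)$, and it remains to find $\Gamma$.

(a) In choice 1, $d_y=\beta\sigma(\mathrm i+\beta\sigma)y$ and $\alpha=1/(1+\beta^2\sigma^2)$. The factor is $1-t(2-t/\alpha)\beta^2\sigma^2$, with $0<t<2\alpha$. We may take $\Gamma=\beta^2\sigma^2$.

(b) In choice 2 with $p=\beta$, Lemma 4.1 gives $\alpha=1$ and the factor $1-t(2-t)\beta^2\sigma^2$. Again $\Gamma=\beta^2\sigma^2$.

(c) If $\rho\sigma\le1$, use choice 2. Since $t\le2$, (15) allows $\Gamma=4\beta\rho\sigma^2$. If $\rho\sigma>1$, use choice 3. There $d_y=\beta\sigma(1-\beta\sigma)y$ and $\alpha=1/(1-\beta\sigma)$. Thus $y$ is multiplied by a number in $[1-2\beta\sigma,1]$, and we may take $\Gamma=4\beta\sigma$. Together,
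$$N>\frac3{16\beta}\max\Big\{\frac1\sigma,\frac1{\rho\sigma^2}\Big\}.$$

All three claims now follow from $\beta\le K/\Lambda$ and $\sigma=6\varepsilon/D$. □

**Remark 4.2** In (a), take $\gamma=3/2$ and $\bar t=1$. Then $t_k=1$ and $u^{k+1}=u^k-\beta T(\tilde u^k)$. The outcomes of the tests are unchanged if $\Delta$ is replaced by $\|T(\tilde u)-T(u)\|$. So the Euclidean extragradient method and Tseng's method, with this backtracking rule, also attain the exponent $2/\nu$.

**Corollary 4.1** Let $\omega(s)=Hs^\nu$ with $0<\nu<1$. Fix $H$, $D$ and the five parameters, and let $\varepsilon\to0$. The worst-case value of $N$ has the following orders.

1. Over all instances it is $\Theta(\varepsilon^{-2/\nu})$ for $p=1$ and for $p=\beta$. No constant penalty $\rho\ge1$ gives a smaller order.
2. Over convex programs it is $\Theta(\varepsilon^{-2/\nu})$ if $p=\beta$, or if $p=1$ and $\bar t>t^*$.
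3. Over convex programs it is $\Theta(\varepsilon^{-1-1/\nu})$ if $p=1$ and $\bar t<t^*$.
4. Let $\bar t<t^*$ and $\kappa\le\theta$. Over convex programs, the constant penalty $\rho=D/\varepsilon$ gives $\Theta(\varepsilon^{-\max\{2,1/\nu\}})$. No choice $\rho=\rho(\varepsilon)\ge1$ gives a smaller order.

**Proof.** For each fixed $a>0$, $\ell(a\varepsilon)$ is a constant multiple of $\varepsilon^{1-1/\nu}$ and tends to infinity. Claims 1 and 2 follow from Theorems 3.1, 4.1 and 4.2(a),(b). Claims 3 and 4 follow from Theorems 3.2 and 4.2(c). For the last assertion, note that for every $\rho\ge1$,
$$\Lambda\Big(\frac D\varepsilon+\frac{D^2}{\rho\varepsilon^2}\Big)\ge\ell(12\varepsilon)\frac D\varepsilon+\frac{D^2}{\varepsilon^2}.\qquad\square$$

## 5 Conclusions

For $\nu$-Hölder operators with $0<\nu<1$, the convergence theorem of [7] can be strengthened to the bound $O(\varepsilon^{-2/\nu})$ when the step sizes are capped. No smaller order holds uniformly, even on convex programs. On such programs, truncating the step length below $2/(1+\delta^2)$ lowers the exponent to $1+1/\nu$. A larger penalty with a small enough cap then lowers it to $\max\{2,1/\nu\}$. Both exponents are exact.

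The hard instances depend on $\varepsilon$, and the lower bounds concern Algorithm 3.1 rather than all first-order methods. For convex programs with a constant penalty, the boundary case $\bar t=2/(1+\delta^2)$ remains open.

## References

[1] Bnouhachem, A., Xu, M.H., Khalfaoui, M., et al.: A new alternating direction method for solving variational inequalities. Comput. Math. Appl. 62, 626–634 (2011).

[2] Dang, C.D., Lan, G.: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl. 60, 277–310 (2015).

[3] Davis, D., Drusvyatskiy, D.: Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. 29, 207–239 (2019).

[4] Golowich, N., Pattathil, S., Daskalakis, C., Ozdaglar, A.: Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. arXiv:2002.00057 (2020).

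[5] He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. 35, 69–76 (1997).

[6] He, B.S., Zhou, J.: A modified alternating direction method for convex minimization problems. Appl. Math. Lett. 13(2), 123–130 (2000).

[7] Liu, J.: A descent alternating direction method for monotone variational inequalities with separable structure. Advanced Modeling and Optimization 16(1) (2014).

[8] Monteiro, R.D.C., Svaiter, B.F.: On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. SIAM J. Optim. 20, 2755–2787 (2010).

[9] Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998).

[10] Solodov, M.V., Tseng, P.: Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. 34, 1814–1830 (1996).

[11] Zhang, Y.: Convergence rates of Tseng's splitting method and its acceleration schemes for monotone inclusion problem with a sum of Hölder continuous operators. arXiv:2606.22392 (2026).
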